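# LIPSCHITZ STABLE SOURCE RECOVERY FROM ONE SENSOR FOR THE BACKWARD FRACTIONAL FEYNMAN-KAC EQUATION WITH TEMPORAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much one fixed sensor reveals about a source $g(t)p(x)$ in the backward fractional Feynman-Kac equation of order $\alpha\in(0,1)$ with $\mathrm{Re}(\rho U)\ge0$. Here $p$ is real and $g$ is a known nondegenerate pulse. On an interval, with $U\in C^1$, we prove that the $L^2(0,\infty)$ norm of the signal weighted by $(1+t)^\alpha$ is equivalent to an explicit weighted $L^2$ norm of $p$ if and only if $\rho$ is nonzero and purely imaginary and $U'$ has no zero. This holds for the flux at an endpoint for every $\alpha$, and for the value at any interior point when $\alpha$ is irrational. Such stability fails both for the classical Feynman-Kac equation and for the time-fractional diffusion equation. In the stable case we obtain a finite time estimate with a remainder of optimal order. For smooth pulses, we also show that least squares recovery by backward Euler convolution quadrature on the infinite horizon converges with order $O(\tau)$ without regularization. Results for small imaginary $\rho$ are given in dimensions up to three.

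**Keywords.** backward fractional Feynman-Kac equation, fractional substantial derivative, inverse source problem, Lipschitz stability, convolution quadrature

**AMS subject classifications.** 35R11, 35R30, 49M25, 65M32, 93B07

## 1. Introduction.

Let $\Omega$ be the interval $(0,1)$ or a bounded convex polytope in $\mathbb R^d$, $d=2,3$. We study the recovery of $p\in L^2(\Omega)$ in the backward fractional Feynman-Kac equation

$$
\begin{cases}\partial_tu-D_t^{1-\alpha,x}\Delta u+\rho U(x)u=g(t)p(x),&(x,t)\in\Omega\times(0,\infty),\\ u(x,t)=0,&(x,t)\in\partial\Omega\times(0,\infty),\\ u(x,0)=0,&x\in\Omega.\end{cases}\tag{1.1}
$$

Here $\alpha\in(0,1)$, $\rho\in\mathbb C$, $U$ is a bounded real Borel function, and $V:=\rho U$ satisfies $\mathrm{Re}\,V\ge0$. The fractional substantial derivative is $D_t^{1-\alpha,x}=e^{-tV}D_t^{1-\alpha}e^{tV}$, where $D_t^{1-\alpha}$ is the Riemann-Liouville derivative. The known pulse $g$ is bounded and supported in $[0,T_g]$.

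The datum is the scalar signal $y(t)=\ell u(\cdot,t)$ of one of the sensors

$$
\text{(P)}\quad \ell v=v(x_0),\ \ x_0\in\Omega,\qquad\qquad \text{(B)}\quad \ell v=v'(0),\ \ \Omega=(0,1).
$$

Let $G$ denote both $(-\Delta)^{-1}$ and its kernel. Put $h(x)=G(x_0,x)$ for (P) and $h(x)=1-x$ for (B), so that $\ell G\phi=\int_\Omega h\phi\,dx$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\langle t\rangle=1+t$, and

$$
\|y\|_{\alpha,T}^2=\int_0^T\langle t\rangle^{2\alpha}|y(t)|^2dt .
$$

Our question is whether there can be constants $c,C>0$ such that

$$
c\|hp\|\le\|y\|_{\alpha,\infty}\le C\|hp\|\qquad\text{for all real }p\in L^2(\Omega).\tag{1.2}
$$

Equation (1.1) governs transforms of the law of the functional $\int_0^tU(x(s))ds$ of a subdiffusive path [4]. Real $\rho$ corresponds to the Laplace transform and imaginary $\rho$ to the Fourier transform. Convolution quadrature [14] for such equations was analyzed on bounded time intervals in [8, 18]. Hao and Tian [9] studied an optimal control problem for this equation with complex $\rho$. They track the state on the whole domain, and their error bound $O(\tau|\ln\tau|)$ has a constant depending on the inverse of the penalty parameter. In that setting, (1.2) says that a functional tracking a single point is coercive with no penalty at all.

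The known results for $V=0$ suggest a negative answer. Lipschitz estimates for the initial value are available from a snapshot of the whole state [16]. From the flux on the whole boundary for all positive times, Kian, Soccorsi and Triki [11] obtained logarithmic stability for the source and the initial value. In one dimension, Li, Liu and Yamamoto [13] proved uniqueness of $p$ from the value and the flux at one point, and showed that the value alone may not suffice. More recent uniqueness results from sparse data can be found in [1, 6]. We are not aware of an earlier study of this inverse problem for nonconstant $V$.

We show that the space dependence of the substantial derivative changes the answer. For imaginary $V$, a particle trapped at $x$ keeps oscillating with the frequency of that location, and the probability of being in such a long trap decays only like $t^{-\alpha}$. The tail of the signal is therefore $t^{-\alpha}$ times a Fourier transform of the source, with an amplitude that we compute. This is the frequency encoding of magnetic resonance imaging [12], which survives subdiffusion for arbitrarily long times. Our results are as follows.

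- Let $d=1$, $U\in C^1[0,1]$, and let $g$ satisfy the nondegeneracy condition (3.1). Consider the sensor (B), or (P) with irrational $\alpha$. Then (1.2) holds exactly when $\rho\in\mathbf i\mathbb R\setminus\{0\}$ and $U'$ has no zero (Theorem 3.3). There is no restriction on $|\rho|$ or $x_0$.
- In this stable case, for $hp\in H^1_0$, stopping the observation at a large time $T$ costs a term $T^{-1}\|(hp)'\|$, and this order is optimal (Theorem 3.4).
- For $d\le3$, small imaginary $\rho$, and $U$ whose distribution has a bounded density, an explicit formula approximately recovers the integrals of $hp$ over the level sets of $U$ (Theorem 3.5).
- In the stable one-dimensional case, and for smooth $g$, the backward Euler convolution quadrature (BECQ) scheme of [9] inherits the stability for small $\tau$. It gives a first order error estimate uniform in the horizon (Theorem 4.3).

The weight $\langle t\rangle^\alpha$ compensates for the decay of the signal, so noise is measured in the same weighted norm. An unbounded time interval is necessary in (1.2), since $hp\mapsto y$ is compact on every bounded one.

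Section 2 represents the signal and determines its behavior for large times. Section 3 proves uniqueness and stability. Section 4 treats the temporal discretization, Section 5 gives examples, and Section 6 concludes.

## 2. The continuous problem.

In this section $d\le3$, either sensor is allowed, and the constants depend only on $\Omega$, $\alpha$ and $g$. Powers are principal values.

### 2.1. Solution representations.

Let $\beta=\beta(\xi)=\xi+V$. As in [9, Section 2], the solution of (1.1) is $u(t)=\int_0^tF(t-s)g(s)p\,ds$, where $F$ has Laplace transform $(\beta^\alpha-\Delta)^{-1}\beta^{\alpha-1}$. It is continuous with values in $H^2\cap H_0^1(\Omega)$ and grows at most exponentially. Hence, for large $\xi>0$,

$$
\hat y(\xi)=\hat g(\xi)\,\ell(\beta^\alpha-\Delta)^{-1}\beta^{\alpha-1}p.\tag{2.1}
$$

We need the following classical fact about conditioned Brownian motion.

**LEMMA 2.1** ([7, Chapters 5 and 6]). *Let $(B_r)_{0\le r<\zeta}$ be the Doob $h$-transform of the Brownian motion with generator $\Delta$ killed at $\partial\Omega$, started at a point $x$ with $h(x)<\infty$. Its Green function is $G(x,x')h(x')/h(x)$, and its lifetime satisfies*

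$$
\mathbb E_x\zeta=(Gh)(x)/h(x)\le C,\tag{2.2}
$$

*uniformly in $x$ and $x_0$.*

For $d=2,3$, (2.2) is a consequence of the 3G theorem. For $d=1$, the concavity of $h$ gives $G(x,x')h(x')\le h(x)$ directly.

**LEMMA 2.2.** *Let $W$ be a bounded Borel function with $\mathrm{Re}\,W\ge0$, and put $v_W(x)=\mathbb E_x\exp(-\int_0^\zeta W(B_r)dr)$. Then*

$$
hv_W=h-G(Whv_W),\qquad \ell(W-\Delta)^{-1}\phi=\int_\Omega hv_W\phi\,dx\quad\forall\,\phi\in L^2(\Omega).\tag{2.3}
$$

*Proof.* The first identity follows from Lemma 2.1 and the Markov property, applied to

$$
1-e^{-\int_0^\zeta W(B_s)ds}=\int_0^\zeta W(B_r)e^{-\int_r^\zeta W(B_s)ds}dr .
$$

For the second, let $w=(W-\Delta)^{-1}\phi=G(\phi-Ww)$. By the symmetry of $G$,

$$
\ell w=\int_\Omega\big(hv_W+G(Whv_W)\big)(\phi-Ww)\,dx=\int_\Omega hv_W\phi\,dx.\qquad\square
$$

We shall use complex measures $m$ on $[0,\infty)$ satisfying

$$
|m|([n,n+1))\le C\langle n\rangle^{-1-\alpha},\qquad n=0,1,\dots.\tag{2.4}
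$$

Splitting a convolution at $t/2$ shows that, for functions $\chi$ supported in $[0,\infty)$,

$$
|\chi(t)|\le\langle t\rangle^{-1-\alpha}\quad\Longrightarrow\quad|(m*\chi)(t)|\le C\langle t\rangle^{-1-\alpha}.\tag{2.5}
$$

The next lemma uses the standard description of subdiffusion by subordination; see [3] for its use with functionals.

**LEMMA 2.3.** *There are measures $m_x$ satisfying (2.4) uniformly in $x$ and $x_0$, such that $\hat m_x(\xi)=v_{\beta^\alpha}(x)$ for $\mathrm{Re}\,\xi\ge0$. Put $\Psi(\cdot,x)=g*m_x$ and $\omega(t)=t^{-\alpha}/\Gamma(1-\alpha)$. Then $y=\mathcal O(hp)$, where*

$$
\mathcal Of(t)=\int_\Omega k(t,x)f(x)dx,\qquad k(t,x)=\int_0^t\Psi(s,x)\,\omega(t-s)e^{-(t-s)V(x)}ds.\tag{2.6}
$$

*Moreover, $|\Psi(t,x)|\le C\langle t\rangle^{-1-\alpha}$ and $|k(t,x)|\le C\langle t\rangle^{-\alpha}$.*

*Proof.* Let $S$ be a subordinator independent of $B$ with $\mathbb Ee^{-\xi S_r}=e^{-r\xi^\alpha}$, and define

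$$
m_x(A)=\mathbb E_x\Big[\mathbf 1_{\{S_\zeta\in A\}}\exp\Big(-\int_0^\zeta V(B_r)dS_r\Big)\Big].\tag{2.7}
$$

Conditioning on $B$ and applying the exponential formula for the jumps of $S$, we get

$$
\hat m_x(\xi)=\mathbb E_xe^{-\int_0^\zeta(\xi+V(B_r))dS_r}=\mathbb E_xe^{-\int_0^\zeta(\xi+V(B_r))^\alpha dr}=v_{\beta^\alpha}(x).
$$

The density of $S_1$ is at most $Cs^{-1-\alpha}$ [17, Section 14]. By scaling, that of $S_r$ is at most $Crs^{-1-\alpha}$. Thus $|m_x|$ is dominated by a probability measure whose density is at most $C\,\mathbb E_x\zeta\,s^{-1-\alpha}$, and (2.2) gives (2.4).

The bound for $\Psi$ follows from (2.5), and it implies the bound for $k$. Finally, $\omega(t)e^{-tV}$ has transform $\beta^{\alpha-1}$. So (2.1) and (2.3) show that $y$ and $\mathcal O(hp)$ have the same Laplace transform. $\square$

### 2.2. Large time behavior.

In this subsection $\mathrm{Re}\,V=0$, and we set

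$$
\mathcal Ef(t)=\int_\Omega e^{-tV(x)}f(x)dx,\qquad t\in\mathbb R .
$$

To cover the discrete problem at the same time, let $\nu$ be either Lebesgue measure, in which case we put $\tau=0$, or $\tau$ times the counting measure on $\tau\mathbb Z$, with $0<\tau\le1$. We use the inequality

$$
\|\mathcal Ef\|_{L^2(\nu)}\le M\|f\|\quad\forall\,f\in L^2(\Omega),\qquad M\ge1.\tag{2.8}
$$

A sufficient condition for it is

$$
\rho=\mathbf i\lambda,\quad\lambda\in\mathbb R\setminus\{0\},\qquad|U^{-1}(A)|\le M_0|A|\ \text{ for all Borel sets }A\subset\mathbb R,\tag{2.9}
$$

together with $\tau\|V\|_{L^\infty}\le\pi$. Indeed, by duality the image of $f\,dx$ under $U$ has a density $\mathcal Rf$ with $\|\mathcal Rf\|_{L^2(\mathbb R)}^2\le M_0\|f\|^2$. Plancherel's formula, or Parseval's formula if $\tau>0$, then gives

$$
\mathcal Ef(t)=\int_{\mathbb R}e^{-\mathbf i\lambda tr}\mathcal Rf(r)dr,\qquad\|\mathcal Ef\|^2_{L^2(\nu)}=\frac{2\pi}{|\lambda|}\|\mathcal Rf\|^2_{L^2(\mathbb R)}.\tag{2.10}
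$$

For $t\ge0$ in the support of $\nu$, define

$$
\mathcal T[\chi,w](t,x)=\int_{[0,t]}\chi(s,x)w(t-s)e^{-(t-s)V(x)}\nu(ds).
$$

**LEMMA 2.4.** *Assume (2.8), $|\chi(s,x)|\le\langle s\rangle^{-1-\alpha}$ and $|w(s)|\le(s+\tau)^{-\alpha}$. Write $\int_\Omega\mathcal T[\chi,w]f\,dx=I_1+I_2$, where $I_1$ and $I_2$ are the contributions of $s\le t/2$ and $s>t/2$. Then, for $L\ge1$,*

$$
\|\langle t\rangle^\alpha(I_1+I_2)\|_{L^2([0,\infty),\nu)}\le CM\|f\|,\qquad\|t^\alpha I_2\|_{L^2([L,\infty),\nu)}\le CML^{-\alpha/2}\|f\|.
$$

*Proof.* Put $Z_s=\mathcal E(\chi(s,\cdot)f)$. The integrand of $I_1$ and $I_2$ is $w(t-s)Z_s(t-s)$, and

$$
\|Z_s\|_{L^2(\nu)}+\|Z_s\|_{L^\infty}\le CM\langle s\rangle^{-1-\alpha}\|f\|,\qquad\int_{[0,t]}|w|\,d\nu\le C\langle t\rangle^{1-\alpha}.\tag{2.11}
$$

This bounds $I_1+I_2$ for $t\le1$. For $t\ge1$ and $s\le t/2$ we have $\langle t\rangle^\alpha|w(t-s)|\le C$, so Minkowski's inequality gives the required bound for $I_1$.

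In $I_2$ we have $t<2s$, and the Cauchy-Schwarz inequality yields

$$
t^{2\alpha}|I_2(t)|^2\le C\int_{(t/2,t]}s^{1+\alpha}|w(t-s)|\,|Z_s(t-s)|^2\nu(ds),\qquad t\ge1 .
$$

Using the $L^\infty$ bound of (2.11) on $[0,1]$ and the $L^2$ bound on $(1,\infty)$, we have

$$
\int_{[0,\infty)}|w||Z_s|^2d\nu\le CM^2\langle s\rangle^{-2-2\alpha}\|f\|^2 .
$$

Integration in $t$ now gives

$$
\int_{[L,\infty)}t^{2\alpha}|I_2|^2d\nu\le CM^2\|f\|^2\int_{(L/2,\infty)}\langle s\rangle^{-1-\alpha}\nu(ds)\le CM^2L^{-\alpha}\|f\|^2.\qquad\square
$$

By Lemma 2.3 with $\xi=-V(x)$, the amplitude of the tail of the signal is

$$
a(x):=\int_0^\infty\Psi(s,x)e^{sV(x)}ds=\hat g(-V(x))\,v_{(V-V(x))^\alpha}(x).\tag{2.12}
$$

**THEOREM 2.5.** *Let $\mathrm{Re}\,V=0$, and define $\mathcal K$ by*

$$
\Gamma(1-\alpha)\,t^\alpha\mathcal Of(t)=\mathcal E(af)(t)+\mathcal Kf(t).\tag{2.13}
$$

*The kernel of $\mathcal K$ is bounded by $C\langle t\rangle^{-\alpha}$. If (2.8) holds for Lebesgue measure, then*

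$$
\|\mathcal Of\|_{\alpha,\infty}\le CM\|f\|,\qquad\|\mathcal Kf\|_{L^2(L,\infty)}\le CML^{-\alpha/2}\|f\|\quad(L\ge1),\tag{2.14}
$$

*and $\mathcal K:L^2(\Omega)\to L^2(0,\infty)$ is compact.*

*Proof.* Use the notation of Lemma 2.4 with $\chi=\Psi$ and $w=\omega$. Then

$$
\mathcal Kf(t)=\int_0^\infty\Big[(1-s/t)^{-\alpha}\mathbf 1_{\{s\le t/2\}}-1\Big]Z_s(t-s)ds+\Gamma(1-\alpha)t^\alpha I_2(t).
$$

The bracket is bounded by $C\min\{1,s/t\}$, and

$$
\int_0^\infty\min\{1,s/L\}\langle s\rangle^{-1-\alpha}ds\le CL^{-\alpha}.
$$

The kernel of $t^\alpha I_2$ is at most $Ct^\alpha\langle t\rangle^{-1-\alpha}t^{1-\alpha}$. These facts prove the pointwise bound. With Minkowski's inequality, (2.11) and Lemma 2.4, they also prove (2.14).

The restriction of $\mathcal K$ to $0<t<L$ has a bounded kernel, so it is Hilbert-Schmidt. By (2.14), $\mathcal K$ is the norm limit of these restrictions. $\square$

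## 3. Uniqueness and stability.

In Sections 3.1 and 3.2 we take $\Omega=(0,1)$ and $U\in C^1[0,1]$, and assume that the pulse is nondegenerate:

$$
\int_0^{T_g}g(s)e^{sV(x)}ds\ne0\qquad\forall\,x\in[0,1].\tag{3.1}
$$

This holds, for instance, if $g\ge0$, $\int g>0$ and $T_g\|\mathrm{Im}\,V\|_{L^\infty}<\pi$. Constants may now depend also on $\rho$, $U$ and the sensor.

### 3.1. The amplitude and uniqueness.

For $W\in C[0,1]$, let $\phi_L,\phi_R$ solve $\phi''=W\phi$ with

$$
\phi_L(0)=\phi_R(1)=0,\qquad\phi_L'(0)=-\phi_R'(1)=1 .
$$

Put

$$
Q_W(x)=\frac{\phi_R(x)}{h(x)}\ \text{ for (B)},\qquad Q_W(x)=\frac{\phi_L(x\wedge x_0)\,\phi_R(x\vee x_0)}{h(x)}\ \text{ for (P)}.
$$

For (P) we have $h(x)=(x\wedge x_0)(1-x\vee x_0)$. In both cases $Q_0=1$, and $W\mapsto Q_W$ is an entire map from $C[0,1]$ to itself, by the Volterra series for $\phi_L$ and $\phi_R$.

**LEMMA 3.1.** *If $\mathrm{Re}\,W\ge0$, then $\phi_R(0)\ne0$, and $v_W=Q_W/\phi_R(0)$ has no zero in $[0,1]$. If $\mathrm{Re}\,V=0$, then $a$ is continuous and has no zero in $[0,1]$.*

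*Proof.* If $\phi_R(x_1)=0$ for some $x_1<1$, then $\int_{x_1}^1(|\phi_R'|^2+W|\phi_R|^2)dx=0$. Taking real parts contradicts $\phi_R'(1)=-1$. Likewise $\phi_L$ has no zero in $(0,1]$. The zeros of $\phi_L$ and $\phi_R$ at their initial points are simple, so $Q_W$ has no zero.

The Green function of $W-\Delta$ is $\phi_L(x\wedge x')\phi_R(x\vee x')/\phi_R(0)$. Comparing with (2.3), which also shows that $v_W$ is continuous in $(0,1)$, gives the formula. The last claim follows from (2.12), (3.1) and the continuity of $x\mapsto(V-V(x))^\alpha\in C[0,1]$. $\square$

The second part of the next proof turns the Laplace variable around the origin. The use of such rotations together with an irrational order appears, for $V=0$, in Janno and Kian [10]; see also [6].

**LEMMA 3.2.** *Assume that the sensor is (B), or that it is (P), $\alpha$ is irrational and $V$ is injective. Then $\mathcal O$ is injective on $L^2(0,1)$.*

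*Proof.* Let $\mathcal Of=0$. Since $\hat g$ is entire and not identically zero, Lemmas 2.3 and 3.1 give

$$
\int_0^1Q_{\xi^\alpha(1+V/\xi)^\alpha}\,(1+V/\xi)^{\alpha-1}f\,dx=0\qquad\text{for all }\xi>\|V\|_{L^\infty}.\tag{3.2}
$$

*Sensor (B).* Put $\xi=\mu^{2/\alpha}$. By analytic continuation, (3.2) holds for all $\mu=\kappa+\mathbf i\sigma$ with $\kappa$ large, with the potential

$$
W=\mu^2(1+\mu^{-2/\alpha}V)^\alpha=\mu^2+O(1).
$$

In the variable $r=1-x$, the function $\varphi(r)=\phi_R(1-r)$ satisfies

$$
\varphi(r)=\frac{\sinh\mu r}{\mu}+\int_0^r\frac{\sinh\mu(r-s)}{\mu}\big(W(1-s)-\mu^2\big)\varphi(s)ds .
$$

Gronwall's inequality gives $|\varphi|+|\varphi'-\cosh\mu r|\le Ce^{\kappa r}/|\mu|$. The factor $(1+\mu^{-2/\alpha}V)^{\alpha-1}$ is $1+O(|\mu|^{-2})$ in $C^1[0,1]$. Hence its product $\psi(r)$ with $\varphi(r)$ satisfies

$$
\psi(0)=0,\qquad|\psi'(r)-\cosh\mu r|\le Ce^{\kappa r}/|\mu| .
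$$

By Hardy's inequality, $\Phi(r)=\int_r^1s^{-1}f(1-s)ds$ belongs to $L^2(0,1)$. Fubini's theorem turns (3.2) into $\int_0^1\psi'\Phi\,dr=0$. Therefore

$$
\Big|\int_{-1}^1e^{(\kappa+\mathbf i\sigma)r}\Phi(|r|)dr\Big|\le\frac{C}{|\kappa+\mathbf i\sigma|}\|e^{\kappa r}\Phi\| .
$$

Squaring, integrating in $\sigma$ and using Plancherel's formula, we obtain

$$
\|e^{\kappa r}\Phi\|^2\le C\kappa^{-1}\|e^{\kappa r}\Phi\|^2 ,
$$

with $C$ independent of $\kappa$. Thus $\Phi=0$ and $f=0$.

*Sensor (P).* The function

$$
N(z,\xi)=\int_0^1Q_{z(1+V/\xi)^\alpha}\,(1+V/\xi)^{\alpha-1}f\,dx
$$

is holomorphic and single valued for $z\in\mathbb C$ and $|\xi|>\|V\|_{L^\infty}$. By (3.2), $N(e^{\alpha s},e^s)=0$ throughout the half-plane $\mathrm{Re}\,s>\ln\|V\|_{L^\infty}$.

Replacing $s$ by $s+2\pi\mathbf ij$ shows that $N(\cdot,e^s)$ vanishes at all the points $e^{\alpha s}e^{2\pi\mathbf ij\alpha}$, $j\in\mathbb Z$. These are dense in a circle, so $N\equiv0$. Taking $z=0$ gives $\int_0^1(1+V/\xi)^{\alpha-1}f\,dx=0$.

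No binomial coefficient $\binom{\alpha-1}{n}$ vanishes, so $\int_0^1U^nf\,dx=0$ for all $n\ge0$. Polynomials in the injective function $U$ are dense in $C[0,1]$, and hence $f=0$. $\square$

### 3.2. Stability estimates.

We can now answer the question of Section 1. The proof uses a compactness-uniqueness argument of the kind familiar from wave equations [2].

**THEOREM 3.3.** *Let $\Omega=(0,1)$, $U\in C^1[0,1]$, $\mathrm{Re}(\rho U)\ge0$, and assume (3.1). Let the sensor be (B) with any $\alpha\in(0,1)$, or (P) with any $x_0\in(0,1)$ and irrational $\alpha$. Then (1.2) holds if and only if*

$$
\rho\in\mathbf i\mathbb R\setminus\{0\}\qquad\text{and}\qquad U'(x)\ne0\quad\forall\,x\in[0,1].\tag{3.3}
$$

*Proof. Sufficiency.* Changing the signs of both $\rho$ and $U$ if necessary, let $\rho=\mathbf i\lambda$ with $\lambda>0$. Condition (2.9) holds, so the upper bound follows from (2.14).

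Let $f$ be real. Then $\phi=\mathcal Rf$ is real, equals $(f/|U'|)\circ U^{-1}$ on $U([0,1])$, and has norm comparable to $\|f\|$. By Lemma 3.1, we can extend $a\circ U^{-1}$ to a continuous function $a_*$ on $\mathbb R$ which has no zero and equals $1$ outside a compact set. Then $\mathcal R(af)=a_*\phi$.

Let $P_+$ be the orthogonal projection of $L^2(\mathbb R)$ onto positive frequencies. By (2.10),

$$
\|\mathcal E(af)\|_{L^2(0,\infty)}=\sqrt{2\pi/\lambda}\,\big\|a_*P_+\phi+[P_+,a_*]\phi\big\|_{L^2(\mathbb R)} .
$$

Since $\phi$ is real, $\|P_+\phi\|^2_{L^2(\mathbb R)}=\frac12\|\phi\|^2_{L^2(\mathbb R)}$. The commutator is compact. Indeed, for smooth $a_*$ its kernel is a multiple of $(a_*(r)-a_*(r'))/(r-r')\in L^2(\mathbb R^2)$, and the general case follows by uniform approximation. With (2.13) we obtain

$$
\|f\|\le C\Big(\|\mathcal Of\|_{\alpha,\infty}+\|\mathcal Kf\|_{L^2(0,\infty)}+\|[P_+,a_*]\mathcal Rf\|_{L^2(\mathbb R)}\Big).\tag{3.4}
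$$

Suppose that there are real $f_n$ with $\|f_n\|=1$ and $\|\mathcal Of_n\|_{\alpha,\infty}\to0$. A subsequence converges weakly to an element of $\ker\mathcal O$, which is zero by Lemma 3.2. Along it the two compact terms in (3.4) tend to zero, a contradiction. This proves the lower bound.

*Necessity.* If $\mathrm{Re}\,V\not\equiv0$, choose a closed interval $I\subset(0,1)$ on which $\mathrm{Re}\,V\ge c>0$. By (2.6), $|k(t,x)|\le C\langle t\rangle^{-1-\alpha}$ for $x\in I$. So $\langle t\rangle^\alpha\mathcal O$ is Hilbert-Schmidt on $L^2(I)$, and the lower bound fails.

Now let $\mathrm{Re}\,V=0$ and $V'(x_1)=0$ for some $x_1\in[0,1]$. Take a closed interval $I_\varepsilon\subset(0,1)$ of length $\varepsilon$ within distance $\varepsilon$ of $x_1$, and put $f_\varepsilon=\varepsilon^{-1/2}\mathbf 1_{I_\varepsilon}$. On $I_\varepsilon$ we have $V-V(x_1)=o(\varepsilon)$.

By Lemma 3.1 and the kernel bound of Theorem 2.5, there is an $L$ such that, for every fixed $R$ and all small $\varepsilon$,

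$$
\Gamma(1-\alpha)t^\alpha|\mathcal Of_\varepsilon(t)|\ge\tfrac12|a(x_1)|\varepsilon^{1/2},\qquad L\le t\le R/\varepsilon .
$$

Hence $\liminf_{\varepsilon\to0}\|\mathcal Of_\varepsilon\|^2_{\alpha,\infty}\ge cR$ for every $R$, and the upper bound fails.

Thus (1.2) forces $\mathrm{Re}(\rho U)\equiv0$ and $\rho U'\ne0$ everywhere, which is (3.3). $\square$

The next estimate is analogous to increasing stability for multi-frequency data [5], with the observation time playing the role of the bandwidth.

**THEOREM 3.4.** *Under the assumptions of Theorem 3.3 and (3.3), there are $C,T_0>0$ such that*

$$
\|hp\|\le C\|y\|_{\alpha,T}+CT^{-1}\|(hp)'\|\tag{3.5}
$$

*for all $T\ge T_0$ and all real $p\in L^2(0,1)$ with $hp\in H_0^1(0,1)$. The factor $T^{-1}$ cannot be replaced by $o(T^{-1})$.*

*Proof.* Put $f=hp$. Given $\varepsilon>0$, choose $a_1\in C^1[0,1]$ with $\|a-a_1U'\|_{L^\infty}\le\varepsilon$. Integration by parts gives

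$$
\mathcal E(a_1U'f)(t)=(\rho t)^{-1}\mathcal E\big((a_1f)'\big)(t).
$$

By (2.8), (2.13) and (2.14), for $T\ge1$,

$$
\|t^\alpha\mathcal Of\|_{L^2(T,\infty)}\le C(\varepsilon+T^{-\alpha/2})\|f\|+C_\varepsilon T^{-1}\|f'\| .
$$

Insert this in (1.2), fix $\varepsilon$ small and take $T_0$ large. This proves (3.5).

For the last claim, let $f_T=\chi\cos(2\lambda TU)$, where $\rho=\mathbf i\lambda$ and $\chi\in C_c^1(0,1)$ is real and nonzero. As $T\to\infty$, we have $f_T\rightharpoonup0$, $\|f_T\|^2\to\frac12\|\chi\|^2$ and $\|f_T'\|=O(T)$. The function

$$
\mathcal E(af_T)(t)=\tfrac12\mathcal E(a\chi)(t-2T)+\tfrac12\mathcal E(a\chi)(t+2T)
$$

has $L^2(0,T)$ norm tending to zero. Both $\mathcal K$ and the restriction of $\mathcal O$ to $0<t<1$ are compact. Hence $\|\mathcal Of_T\|_{\alpha,T}\to0$, which excludes a factor $o(T^{-1})$. $\square$

### 3.3. Small parameters and higher dimensions.

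For small $|\rho|$, neither continuity of $U$ nor irrationality of $\alpha$ is needed.

**THEOREM 3.5.** *Let $d\le3$, $\alpha\in(0,1)$ and $\int g=1$, and assume (2.9) with $0<\lambda\le1$. For either sensor and all real $p\in L^2(\Omega)$,*

$$
\Big\|\mathcal R(hp)(r)-\frac{\lambda\Gamma(1-\alpha)}{\pi}\,\mathrm{Re}\int_0^\infty e^{\mathbf i\lambda tr}t^\alpha y(t)dt\Big\|_{L^2(\mathbb R,dr)}\le C\lambda^{\alpha/2}\|hp\|,\tag{3.6}
$$

*where the integral is an $L^2$ Fourier transform and $C$ is independent of $\lambda$. If $\mathcal R$ is bounded below, then (1.2) holds for each sufficiently small $\lambda$.*

*Proof.* By (2.2), $|v_W-1|\le C\|W\|_{L^\infty}$, so (2.12) gives $|a-1|\le C\lambda^\alpha$. We may take $M=C\lambda^{-1/2}$ in (2.8). Put $f=hp$. Using the kernel bound for $\mathcal K$ on $(0,1/\lambda)$ and (2.14) on $(1/\lambda,\infty)$, we find

$$
\|\Gamma(1-\alpha)t^\alpha y-\mathcal Ef\|_{L^2(0,\infty)}\le C\lambda^{(\alpha-1)/2}\|f\| .
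$$

For real $f$, (2.10) gives

$$
\mathcal Rf(r)=\frac\lambda\pi\mathrm{Re}\int_0^\infty e^{\mathbf i\lambda tr}\mathcal Ef(t)dt,\qquad\|\mathcal Ef\|^2_{L^2(0,\infty)}=\frac\pi\lambda\|\mathcal Rf\|^2_{L^2(\mathbb R)} .
$$

The first identity and Plancherel's formula prove (3.6). The second proves the lower bound in (1.2) for small $\lambda$, and the upper bound is (2.14). $\square$

If $U(x)=\theta\cdot x$ with $|\theta|=1$, then $\mathcal R$ is the Radon projection in the direction $\theta$. If $d=1$ and $U\in C^1[0,1]$ has no critical point, then $\mathcal R$ is bounded below. It is also bounded below, for any $d\le3$, if $U$ is a measure preserving isomorphism of $\Omega$ onto $(0,|\Omega|)$ modulo null sets. For such a rough $U$ and small $\lambda$, one scalar signal stably determines a source in three dimensions.

## 4. Discretization in time and error estimates.

In this section $g\in C_c^\infty(0,\infty)$, condition (2.9) holds, and $0<\tau\le\min\{1,\pi/\|V\|_{L^\infty}\}$. All constants are independent of $\tau$ and of the horizon.

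### 4.1. A semidiscrete scheme.

Let $t_n=n\tau$ and $(1-z)^\gamma=\sum_{j\ge0}b_j^{(\gamma)}z^j$. The BECQ scheme [9, (3.2)], with the source sampled at the nodes, defines $u^n\in H^2\cap H_0^1(\Omega)$ by $u^0=0$ and

$$
\frac{u^n-e^{-\tau V}u^{n-1}}{\tau}-\tau^{\alpha-1}\sum_{j=1}^nb_{n-j}^{(1-\alpha)}e^{-t_{n-j}V}\Delta u^j=g(t_n)p,\qquad n\ge1.\tag{4.1}
$$

We write $\mathbf Y(p)=(\ell u^n)_{n\ge1}$, $\mathbf y(p)=(y(t_n))_{n\ge1}$ and

$$
|||\mathbf z|||_T^2=\tau\sum_{0<t_n\le T}\langle t_n\rangle^{2\alpha}|z^n|^2 .
$$

Put $\delta=(1-e^{-\tau\beta})/\tau$. Multiplying (4.1) by $e^{-\xi t_n}$ and summing gives, for large $\xi$,

$$
\sum_n\ell u^ne^{-\xi t_n}=\Big(\sum_ng(t_n)e^{-\xi t_n}\Big)\,\ell(\delta^\alpha-\Delta)^{-1}\delta^{\alpha-1}p.\tag{4.2}
$$

**LEMMA 4.1.** *There are measures $m_x^\tau$ on $\{t_n\}_{n\ge0}$ satisfying (2.4), with $\hat m_x^\tau(\xi)=v_{\delta^\alpha}(x)$. The function $\Psi_\tau(\cdot,x)=g*m_x^\tau$ satisfies*

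$$
|\Psi(t,x)-\Psi_\tau(t,x)|\le C\tau\langle t\rangle^{-1-\alpha}.\tag{4.3}
$$

*Proof.* Let $\Pi$ be an independent Poisson process of unit rate. Then $S_r^\tau=\tau\Pi(S_r/\tau)$ is a subordinator with Laplace exponent $((1-e^{-\tau\xi})/\tau)^\alpha$. Define $m_x^\tau$ by (2.7) with $S^\tau$ in place of $S$. Its transform is computed as before, and (2.4) follows from

$$
\mathbb P_x(S_\zeta^\tau=t_j)\le C\int_0^\infty e^{-s/\tau}\frac{(s/\tau)^j}{j!}s^{-1-\alpha}ds=C\tau^{-\alpha}\frac{\Gamma(j-\alpha)}{j!}\le C\tau t_j^{-1-\alpha},\qquad j\ge1 .
$$

Next let $g_x(t)=e^{tV(x)}g(t)$ and consider the consistency error

$$
\eta(t,x)=e^{-tV(x)}\Big[\tau^{-\alpha}\sum_{j\ge0}b_j^{(\alpha)}g_x(t-t_j)-D_t^\alpha g_x(t)\Big],
$$

whose Laplace transform is $\hat g(\delta^\alpha-\beta^\alpha)$. For real $\sigma$,

$$
\big|((1-e^{-\mathbf i\tau\sigma})/\tau)^\alpha-(\mathbf i\sigma)^\alpha\big|\le C\tau|\sigma|^{1+\alpha},
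$$

so Fourier inversion gives $|\eta|\le C\tau$.

For $t\ge2T_g+2$ we use

$$
D_t^\alpha g_x(t)=\int_{t-T_g}^t\frac{s^{-1-\alpha}}{\Gamma(-\alpha)}g_x(t-s)ds,\qquad\tau^{-\alpha}b_j^{(\alpha)}=\frac{\tau t_j^{-1-\alpha}}{\Gamma(-\alpha)}\big(1+O(\tau/t_j)\big).
$$

Up to $O(\tau t^{-1-\alpha})$, the sum in $\eta$ is a Riemann sum for this integral, whose integrand has total variation $O(t^{-1-\alpha})$. Hence $|\eta(t,x)|\le C\tau\langle t\rangle^{-1-\alpha}$ for all $t\ge0$.

Subtracting two instances of the first identity in (2.3) gives

$$
h(v_{\beta^\alpha}-v_{\delta^\alpha})=(\beta^\alpha-\Delta)^{-1}\big[(\delta^\alpha-\beta^\alpha)hv_{\delta^\alpha}\big].
$$

Evaluate this at $x$, applying Lemmas 2.2 and 2.3 to a point sensor placed at $x$, and denote the associated measures by $m_{x,x'}$. Multiplying by $\hat g$ and inverting the transform, we obtain

$$
h(x)(\Psi-\Psi_\tau)(\cdot,x)=\int_\Omega G(x,x')h(x')\;m_{x,x'}*m_{x'}^\tau*\eta(\cdot,x')\,dx' .
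$$

Both sides are continuous in time. Two applications of (2.5), followed by (2.2), prove (4.3). $\square$

### 4.2. Error estimates.

**THEOREM 4.2.** *Under the assumptions of this section, for $d\le3$, either sensor and all $p\in L^2(\Omega)$,*

$$
|||\mathbf y(p)-\mathbf Y(p)|||_\infty\le C\tau\|hp\| .
$$

*Proof.* We use $\mathcal T$ with the discrete measure $\nu$. Put $\omega_\tau(t_j)=\tau^{-\alpha}b_j^{(\alpha-1)}$, which is bounded by $Ct_{j+1}^{-\alpha}$. By (4.2), (2.3) and Lemma 4.1, the map $hp\mapsto\mathbf Y(p)$ has the kernel $k_\tau=\mathcal T[\Psi_\tau,\omega_\tau]$.

Extend $\Psi$ by zero to negative times. For $0<\theta\le1$ set

$$
\Psi^\theta(s,x)=e^{-\theta\tau V(x)}\Psi(s-\theta\tau,x),\qquad\omega^\theta(s)=\omega(s+\theta\tau).
$$

Since $\partial_t\Psi=g'*m_x$, we have

$$
|\Psi^\theta-\Psi|\le C\tau\langle s\rangle^{-1-\alpha},\qquad|\omega^\theta(s)|\le C\theta^{-\alpha}(s+\tau)^{-\alpha}.\tag{4.4}
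$$

Splitting the integral (2.6) into cells gives $k=\int_0^1\mathcal T[\Psi^\theta,\omega^\theta]d\theta$ at the nodes.

Let $e=\int_0^1\omega^\theta d\theta-\omega_\tau$. Its partial sums are

$$
D(t_j):=\tau\sum_{i=0}^je(t_i)=\frac{\tau^{1-\alpha}}{\Gamma(2-\alpha)}\Big[(j+1)^{1-\alpha}-\frac{\Gamma(j+2-\alpha)}{\Gamma(j+1)}\Big],
$$

so $|D(t_j)|\le C\tau t_{j+1}^{-\alpha}$. Summation by parts gives $\mathcal T[\Psi,e]=\mathcal T[\tau^{-1}(\Psi-\Psi^1),D]$. Therefore

$$
k-k_\tau=\int_0^1\mathcal T[\Psi^\theta-\Psi,\omega^\theta]d\theta+\mathcal T[\tau^{-1}(\Psi-\Psi^1),D]+\mathcal T[\Psi-\Psi_\tau,\omega_\tau].
$$

By (4.3), (4.4), the integrability of $\theta^{-\alpha}$ and Lemma 2.4, each of the three terms defines an operator of weighted norm at most $C\tau$. $\square$

We finally consider the tracking problem. Given real constants $p_-\le p_+$ and data $\mathbf y_d$, minimize

$$
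J(p)=\frac12|||\mathbf Y(p)-\mathbf y_d|||_T^2+\frac1{2T^2}\|(hp)'\|^2\tag{4.5}
$$

over

$$
P_{ad}=\{p\in L^2(0,1):\ p_-\le p\le p_+\text{ a.e.},\ hp\in H_0^1(0,1)\}.
$$

For $T=\infty$, the condition $hp\in H_0^1$ and all terms containing $T^{-1}$ are omitted.

**THEOREM 4.3.** *Assume the hypotheses of Theorem 3.3, (3.3) and $g\in C_c^\infty(0,\infty)$. There are $\tau_0,T_0,C>0$ with the following property. Let $\tau\le\tau_0$, and let $T=\infty$ or $T\in\tau\mathbb N$ with $T\ge T_0$. If $p^\dagger\in P_{ad}$ and $|||\mathbf y(p^\dagger)-\mathbf y_d|||_T\le\varepsilon$, then (4.5) has a unique minimizer $p_\tau$, and*

$$
\|h(p_\tau-p^\dagger)\|\le C\big(\varepsilon+\tau\|hp^\dagger\|+T^{-1}\|(hp^\dagger)'\|\big).\tag{4.6}
$$

*Proof.* The derivative $y'$ is the signal produced by the pulse $g'$, so $\|y'\|_{\alpha,\infty}\le C\|hp\|$ by (2.14). For $t\in(t_{n-1},t_n)$,

$$
|y(t)|^2\le2|y(t_n)|^2+2\tau\int_{t_{n-1}}^{t_n}|y'|^2ds .
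$$

With Theorem 4.2 this gives $\|y\|_{\alpha,T}\le C|||\mathbf Y(p)|||_T+C\tau\|hp\|$. For small $\tau$, (1.2) or (3.5) therefore yields

$$
\|hp\|\le C|||\mathbf Y(p)|||_T+CT^{-1}\|(hp)'\|\tag{4.7}
$$

for real $p$, with $hp\in H_0^1$ if $T<\infty$.

As a function of $hp$, the functional $J$ is thus continuous and strongly convex on $H_0^1$, or on $L^2$ if $T=\infty$. The constraint set is closed and convex, so there is a unique minimizer.

By minimality and Theorem 4.2,

$$
J(p_\tau)^{1/2}\le J(p^\dagger)^{1/2}\le C\big(\varepsilon+\tau\|hp^\dagger\|+T^{-1}\|(hp^\dagger)'\|\big).
$$

Applying (4.7) to $p_\tau-p^\dagger$ and using the triangle inequality proves (4.6). $\square$

## 5. Examples.

The following examples on $\Omega=(0,1)$ show that both the memory and the imaginary potential are needed.

**EXAMPLE 1.** Let $U(x)=x$, $\rho=\mathbf i$ and $g=\mathbf 1_{[0,1]}$. For irrational $\alpha$ and real $p$, Theorem 3.3 gives

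$$
\int_0^\infty(1+t)^{2\alpha}\,|u(\tfrac12,t)|^2dt\;\asymp\;\int_0^1x^2(1-x)^2p(x)^2dx .
$$

For $\rho=0$, every source that is odd about $\frac12$ is invisible to this sensor. For $\rho=1$, the value used in [9, Example 1], Lemma 3.2 gives uniqueness, but the proof of Theorem 3.3 shows that the lower bound fails.

**EXAMPLE 2.** For $\rho=0$, the lower bound in (1.2) fails for both sensors, wherever $x_0$ is placed. Fix an integer $m>1/\alpha$ and let $e_l(x)=\sin(l\pi x)$. Choose real coefficients with

$$
p_n=\sum_{l=n}^{n+m}c_le_l,\qquad\sum_lc_l^2=1,\qquad\sum_lc_l\,l^{-2j}\,\ell e_l=0\quad(1\le j\le m).
$$

The signal is $y=g*y_0$, where $y_0(t)=\sum_lc_l\,\ell e_l\,E_\alpha(-l^2\pi^2t^\alpha)$. The asymptotic expansion of the Mittag-Leffler function [15, Section 1.2.7] gives

$$
|y_0(t)|\le Cn\min\{1,(n^2t^\alpha)^{-m-1}\}.
$$

By Young's inequality, $\|y\|_{\alpha,\infty}\le Cn^{1-2/\alpha}\to0$. On the other hand, $\|p_n\|^2=\frac12$ and $|p_n|\le\sqrt{m+1}$, so $\|hp_n\|$ stays away from zero.

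**EXAMPLE 3.** For the classical equation, $\alpha=1$, the construction of Lemma 2.3 applies with $S_r=r$ and $k=\Psi$. By (2.2) and the Markov property,

$$
|k(t,x)|\le C\,\mathbb P_x(\zeta\ge t-T_g)\le Ce^{-ct}.
$$

Hence $hp\mapsto y$ is Hilbert-Schmidt for every polynomial weight in time and every $V$ with $\mathrm{Re}\,V\ge0$.

## 6. Conclusion.

For imaginary $\rho$, the fractional substantial derivative stores spatial information about the source in the frequencies of a slowly decaying signal. On an interval, under the hypotheses of Theorem 3.3, this makes recovery from one sensor well posed in the weighted norms of (1.2) precisely when (3.3) holds. For smooth pulses, the BECQ scheme preserves this property and is first order accurate on the whole half-line.

Two questions remain open. For an interior sensor and rational $\alpha$, under (3.1) and (3.3), estimate (3.4) gives stability up to a finite-dimensional kernel, and Theorem 3.5 removes this kernel only for small $|\rho|$. In higher dimensions, we have not proved a Lipschitz estimate that combines the signals of the smooth potentials $\theta\cdot x$ over all directions $\theta$.

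## REFERENCES

[1] R. Ashurov and M. Yamamoto. Uniqueness in determining the temporal source factor and the fractional order with an unknown initial value. arXiv:2609.30794, 2026.

[2] C. Bardos, G. Lebeau, and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.*, 30(5):1024–1065, 1992.

[3] A. Cairoli and A. Baule. Anomalous processes with general waiting times: functionals and multipoint structure. *Phys. Rev. Lett.*, 115:110601, 2015.

[4] S. Carmi, L. Turgeman, and E. Barkai. On distributions of functionals of anomalous diffusion paths. *J. Stat. Phys.*, 141(6):1071–1092, 2010.

[5] J. Cheng, V. Isakov, and S. Lu. Increasing stability in the inverse source problem with many frequencies. *J. Differential Equations*, 260(5):4786–4804, 2016.

[6] X. Cheng, B. Jin, Y. Kian, and Z. Li. Recovery of a source of anomalous diffusion from space-time sparse data. arXiv:2610.33896, 2026.

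[7] K. L. Chung and Z. Zhao. *From Brownian Motion to Schrödinger's Equation*. Springer-Verlag, Berlin, 1995.

[8] W. H. Deng, B. Li, Z. Qian, and H. Wang. Time discretization of a tempered fractional Feynman-Kac equation with measure data. *SIAM J. Numer. Anal.*, 56(6):3249–3275, 2018.

[9] L. Hao and W. Tian. Analysis of an optimal control problem of the backward fractional Feynman-Kac equation with temporal approximation. Preprint.

[10] J. Janno and Y. Kian. Inverse source problem with a posteriori boundary measurement for fractional diffusion equations. arXiv:2207.06468, 2022.

[11] Y. Kian, É. Soccorsi, and F. Triki. Logarithmic stable recovery of the source and the initial state of time fractional diffusion equations. arXiv:2112.10835, 2021.

[12] P. C. Lauterbur. Image formation by induced local interactions: examples employing nuclear magnetic resonance. *Nature*, 242:190–191, 1973.

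[13] Z. Li, Y. Liu, and M. Yamamoto. Inverse source problem for a one-dimensional time-fractional diffusion equation and unique continuation for weak solutions. arXiv:2112.01018, 2021.

[14] C. Lubich. Discretized fractional calculus. *SIAM J. Math. Anal.*, 17(3):704–719, 1986.

[15] I. Podlubny. *Fractional Differential Equations*. Academic Press, San Diego, 1999.

[16] K. Sakamoto and M. Yamamoto. Initial value/boundary value problems for fractional diffusion-wave equations and applications to some inverse problems. *J. Math. Anal. Appl.*, 382(1):426–447, 2011.

[17] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, Cambridge, 1999.

[18] J. Sun, D. Nie, and W. Deng. Error estimates for backward fractional Feynman-Kac equation with non-smooth initial data. *J. Sci. Comput.*, 84(1):Paper No. 6, 2020.
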